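\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Bs}{\mathbf{B}^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of the observability of $2$-coupled cascade hyperbolic systems by a single observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{AMS subject classifications:} 35L05, 35L90, 93B05, 93B07.

\begin{abstract}
We give a short proof of Alabau-Boussouira's observability theorem for a cascade of two abstract wave equations with the same operator. The coupling is bounded and partially coercive. The free equation is assumed to be exactly observable both through the coupling and through an admissible, possibly unbounded, observation operator. The theorem says that observing the driven component during a long enough time $T$ bounds its initial energy, with a constant $O(T^{-1})$, and the weakened energy of the other component, with a constant $O(T^{-3})$. Our proof replaces the chain of estimates of the two-level energy method by a single inequality, obtained by differentiating the cube of the Wronskian of the two components. It gives all the estimates of the original theorem, with explicit constants and with a time threshold that is no larger. We also include the converse, and the usual consequences for exact controllability and for insensitizing controls of the wave equation, the latter in large time under the Geometric Control Condition.
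\end{abstract}

\section{Introduction}

A control is insensitizing, in the sense of J.-L. Lions~\cite{L89}, when a given measurement of the controlled solution does not react, to first order, to errors in the initial data. For the wave equation, the search for such a control leads to two equations coupled in cascade, of which only one is controlled~\cite{D06,T08}. The dual problem is to recover both components of a solution of
\begin{equation}\label{sys}
\begin{cases}
u_1''+Au_1=0,\\
u_2''+Au_2+Cu_1=0,
\end{cases}
\end{equation}
from an observation of $u_2$ alone. In the model case, $A$ is the Dirichlet Laplacian $-\Delta$ and $C$ is the multiplication by a function $c\ge0$. The support of $c$ may be disjoint from the region where $u_2$ is observed.

\medskip
\noindent{\bf Overview of earlier work}
\medskip

Alabau-Boussouira~\cite{A03} introduced the two-level energy method for symmetrically coupled systems. In this method the observed component is measured in the natural energy space, and the other component in a space with one derivative less. Alabau-Boussouira and L\'eautaud~\cite{AL13} extended the method to localized couplings.

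For cascades, D\'ager~\cite{D06} treated the one-dimensional wave equation, and Tebou~\cite{T08} treated higher dimensions when the control and coupling regions meet. Rosier and de Teresa~\cite{RT11} obtained an abstract result that allows disjoint regions, provided that the free evolution is periodic in time. On compact manifolds without boundary, Dehman, Le Rousseau and L\'eautaud~\cite{DLL14} found the minimal control time by microlocal analysis. Cui, Laurent and Wang~\cite{CLW20} studied general systems in that setting, by reduction to differential equations along geodesics.

The general abstract theorem for \eqref{sys} is due to Alabau-Boussouira~\cite[Theorem~2.7]{A14}; see~\cite{A13} for longer cascades. It needs no periodicity and covers boundary observation. To our knowledge, the two-level energy method has so far provided its only proof in this generality. That proof starts from a scalar observability estimate with a source term, quoted from~\cite{AL13}, and then passes through six successive statements~\cite[2.14--2.19]{A14}. Most of the work goes into comparing the energy of $u_2$ at time $0$, its energy at time $T$, and the time integral of its energy. These comparisons are delicate because this energy is not conserved.

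\medskip
\noindent{\bf Main results}
\medskip

We reprove the theorem of~\cite{A14}, with all its quantitative estimates, as Theorem~\ref{main}. Its hypotheses are $(A1)$--$(A5)$ below. They say that $A$ is self-adjoint and coercive, that $C$ is bounded and partially coercive, that the observation is admissible, and that the free equation is observable through both the coupling and the observation.

The argument can be summarized as follows. Let $E$ be the conserved weakened energy of $u_1$, let $I$ be the integral over $(0,T)$ of the energy of $u_2$, and let $N$ be the squared $L^2$ norm of the observation. Put $Q=\int_0^T\ip{Cu_1}{u_1}\,dt$. The scalar hypotheses, applied to each equation separately, give
\[
TE\lesssim Q,\qquad I\lesssim N+Q.
\]
The Wronskian $\phi=\ip{u_1'}{u_2}-\ip{u_1}{u_2'}$ increases by $Q$ on $[0,T]$, and integrating $(\phi^3)'$ gives
\[
Q^3\lesssim E^2I.
\]
Hence $Q\lesssim I/T^2$. For large $T$ it follows that $I\lesssim N$, and then that $E\lesssim N/T^3$.

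The two energy levels and the formula for $\phi'$ are taken from~\cite{A03,A14}. The scalar estimates are those of~\cite[Lemma~3.3]{AL13}, and we prove them again so that Theorem~\ref{main} depends on no quoted observability result. The new step is to integrate $(\phi^3)'$ where~\cite{A14} integrates $\phi'$. This device is familiar from the proofs of one-dimensional Gagliardo--Nirenberg inequalities. Here it bounds $Q$ by $I$ directly, so that no energy at time $0$ or $T$ has to be absorbed.

For completeness we add the converse (Theorem~\ref{nec}), the dual controllability result (Theorem~\ref{control}) and the application to the wave equation (Theorem~\ref{wave}). These deductions follow~\cite{A14,L88}. We do not revisit the other applications given in~\cite{A14}, such as those to heat and Schr\"odinger systems.

\section{Observability and controllability of abstract $2$-coupled cascades}

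\subsection{Observability by a single observation}

Let $H\neq\{0\}$ and $G$ be real Hilbert spaces. (In complex spaces, use the real part of the scalar product.) We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and scalar product of $H$, and assume:
\begin{itemize}
\item[$(A1)$] $A$ is self-adjoint in $H$, and is bounded below by a positive constant.
\end{itemize}
For $k\ge0$ let $H_k=D(A^{k/2})$, and let $H_{-k}$ be its dual with pivot $H$. The duality pairings are also written $\ip{\cdot}{\cdot}$. A capital letter denotes a function together with its time derivative, as in $P=(p,p')$. The natural and weakened energies are
\[
e_1(P)=\tfrac12\big(|A^{1/2}p|^2+|p'|^2\big),\qquad
e_0(P)=\tfrac12\big(|p|^2+|A^{-1/2}p'|^2\big).
\]
Both are conserved for \emph{free} solutions, that is, solutions of $p''+Ap=0$. For a solution of
\begin{equation}\label{scalar}
p''+Ap=f\in L^2(0,T;H),\qquad P(0)\in H_1\times H,
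\end{equation}
Duhamel's formula shows that $\sqrt{2e_1(P)}$ changes by at most $\int_J|f|$ on an interval $J$. Therefore
\begin{equation}\label{energy}
e_1(P)(t)\le 2e_1(P)(s)+|t-s|\int_0^T|f|^2,\qquad s,t\in[0,T].
\end{equation}

Let $C\in\mathcal L(H)$. Solving the two equations one after the other, we see that \eqref{sys} is well posed, in both directions of time, for $U=(U_1,U_2)$ in
\[
X=(H\times H_{-1})\times(H_1\times H).
\]
We call a solution \emph{regular} if its data lie in the dense subspace $(H_2\times H_1)^2$. It then remains in this subspace and is of class $C^2$ with values in $H^2=H\times H$.

\subsubsection{Main observability results}

The letter $K$ denotes positive constants that do not depend on the solution. We assume that there are $\Pi\in\mathcal L(H)$, $\Bs\in\mathcal L(H_2\times H,G)$ and $T_0>0$ with the following properties.
\begin{itemize}
\item[$(A2)$] With $\beta=\|C\|$ and some $\alpha>0$, we have for all $w\in H$
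\[
|Cw|^2\le\beta\ip{Cw}{w},\qquad \alpha|\Pi w|^2\le\ip{Cw}{w}.
\]
\item[$(A3)$] Free solutions with data in $H_1\times H$ satisfy $e_1(W)(0)\le K\int_0^{T_0}|\Pi w'|^2$.
\item[$(A4)$] For every $T>0$ there is $K_T$ such that the solutions of \eqref{scalar} satisfy
\[
\int_0^T\|\Bs P\|_G^2\le K_T\Big(e_1(P)(0)+\int_0^T|f|^2\Big).
\]
\item[$(A5)$] Free solutions with data in $H_1\times H$ satisfy $e_1(W)(0)\le K\int_0^{T_0}\|\Bs W\|_G^2$.
\end{itemize}
As usual, $(A4)$ is first required for smooth solutions. It then defines $\Bs P\in L^2(0,T;G)$ for every solution of \eqref{scalar}, by continuity.

\begin{Remark}
These are the hypotheses of~\cite{A14}, where $C$ is written $C_{21}$. We have left out two that are not needed, namely the compactness of the resolvent of $A$ and the condition $C^\ast\in\mathcal L(H_1)$. In~\cite{A14} the right-hand side of $(A4)$ also contains $e_1(P)(T)$ and $\int_0^Te_1(P)$; by \eqref{energy} the two forms are equivalent. There $(A3)$ and $(A5)$ are stated for all $T>T_0$, and an arbitrarily small increase of $T_0$ gives our form. No increase is needed if $T_0$ is a time for which the uniform estimates of~\cite[Lemma~2.10]{A14} hold, as one sees by letting $T\downarrow T_0$ in them.
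\end{Remark}

The first lemma concerns a single equation and fixes the constants used in the theorem.

\begin{Lemma}[Uniform scalar estimates, after \cite{AL13}]\label{uniform}
Assume $(A1)$ and $(A3)$--$(A5)$. There are $\eta_0,\alpha_0,\gamma_0>0$ such that, for all $T\ge T_0$, every solution of \eqref{scalar} satisfies
\begin{equation}\label{unifB}
\int_0^Te_1(P)\le\eta_0\int_0^T\|\Bs P\|_G^2+\alpha_0\int_0^T|f|^2,
\end{equation}
and every free solution $z$ with data in $H\times H_{-1}$ satisfies
\begin{equation}\label{unifPi}
\int_0^Te_0(Z)\le\gamma_0\int_0^T|\Pi z|^2.
\end{equation}
\end{Lemma}

To a solution of \eqref{sys} with data in $X$ and a time $T>0$ we associate
\[
E=e_0(U_1)(0),\qquad I=\int_0^Te_1(U_2),\qquad Q=\int_0^T\ip{Cu_1}{u_1},\qquad N=\int_0^T\|\Bs U_2\|_G^2.
\]
Since $|Cu_1|^2\le2\|C\|^2E$, hypothesis $(A4)$ gives the admissibility estimate
\begin{equation}\label{adm}
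N\le K_T\big(e_1(U_2)(0)+2\|C\|^2TE\big).
\end{equation}

\begin{Theorem}[Sufficient conditions; {\cite[Theorem~2.7]{A14}}]\label{main}
Assume $(A1)$--$(A5)$, and let $\eta_0,\alpha_0,\gamma_0$ be any constants for which Lemma~\ref{uniform} holds. Put
\[
\kappa=\frac{\gamma_0}{\alpha},\qquad T_\ast=\sqrt{96\alpha_0}\,\beta\kappa,\qquad k(T)=\frac{\eta_0}{1-T_\ast^2/T^2}.
\]
Then for every $T>\max(T_0,T_\ast)$, every solution of \eqref{sys} with data in $X$ satisfies
\begin{align}
e_0(U_1)(0)&\le\frac{96\beta\kappa^3}{T^3}\,k(T)\,N,
& e_1(U_2)(0)&\le\frac{2+48\beta^2\kappa^2}{T}\,k(T)\,N,\label{obs1}\\
\int_0^Te_1(U_2)&\le k(T)\,N,
& \int_0^T\ip{Cu_1}{u_1}&\le\frac{96\beta\kappa^2}{T^2}\,k(T)\,N.\label{obs2}
\end{align}
As $k(T)\le2\eta_0$ for $T\ge\sqrt2\,T_\ast$, the four constants are $O(T^{-3})$, $O(T^{-1})$, $O(1)$ and $O(T^{-2})$.
\end{Theorem}

If $C$ itself satisfies $(A3)$, the theorem applies with $\Pi=C$ and $\alpha=1/\beta$, because the two inequalities of $(A2)$ then coincide.

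\begin{Theorem}[Necessary conditions; {\cite[Theorem~2.8]{A14}}]\label{nec}
Assume $(A1)$, $(A4)$ and $C\in\mathcal L(H)$. Suppose that for some $T>0$ all solutions of \eqref{sys} with data in $X$ satisfy
\begin{equation}\label{OBS}
e_0(U_1)(0)+e_1(U_2)(0)\le K\int_0^T\|\Bs U_2\|_G^2.
\end{equation}
Then $(A5)$ holds, and $(A3)$ holds for $\Pi=C$, both with $T_0=T$.
\end{Theorem}

By \eqref{adm} and density, it makes no difference to require \eqref{OBS} only for data in $(H_1\times H)^2$, as in~\cite{A14}. Together, the two theorems give the following characterization.

\begin{Corollary}
Assume $(A1)$ and $(A4)$, and let $C\in\mathcal L(H)$ satisfy $|Cw|^2\le\|C\|\ip{Cw}{w}$ on $H$. Then \eqref{OBS} holds for all large $T$ if and only if $(A3)$ with $\Pi=C$ and $(A5)$ hold for some $T_0$.
\end{Corollary}

\subsubsection{Proofs of the observability results}

\begin{proof}[Proof of Lemma~\ref{uniform}]
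First let $T=T_0$. Write $p=w+r$, where $w$ is the free solution with $W(0)=P(0)$. Then $r$ solves \eqref{scalar} with zero data. Applying $(A5)$ to $w=p-r$ and $(A4)$ to $r$, we get
\[
e_1(P)(0)\le K\int_0^{T_0}\big(\|\Bs P\|_G^2+|f|^2\big).
\]
Together with \eqref{energy} for $s=0$, this gives \eqref{unifB}. Next, $w=-A^{-1}z'$ is a free solution with $w'=z$ and $e_1(W)=e_0(Z)$, so $(A3)$ gives \eqref{unifPi}.

By translation in time, both inequalities hold on every interval of length $T_0$, with the same constants. If $T\ge T_0$, cover $[0,T]$ by the intervals $[jT_0,(j+1)T_0]$ that it contains, together with $[T-T_0,T]$. Almost every point lies in one or two of these intervals. Adding the inequalities proves the lemma, with the constants doubled.
\end{proof}

The next lemma links the two components.

\begin{Lemma}\label{cube}
Assume $(A1)$ and $(A2)$. For every $T>0$ and every solution of \eqref{sys} with data in $X$,
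\begin{equation}\label{key}
Q^3\le96\,\beta\,E^2I.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\phi=\ip{u_1'}{u_2}-\ip{u_1}{u_2'}$. Since $A$ is symmetric,
\[
\phi'=\ip{u_1''}{u_2}-\ip{u_1}{u_2''}=\ip{Cu_1}{u_1}
\]
for regular solutions. By density, $\phi'=\ip{Cu_1}{u_1}$ for all solutions. Hypothesis $(A2)$, the Cauchy--Schwarz inequality and the conservation of $e_0(U_1)$ give
\[
0\le\phi'\le2\beta E,\qquad \phi^2\le4E\,e_1(U_2).
\]
For real numbers $a\le b$ we have $4(b^3-a^3)-(b-a)^3=3(b-a)(a+b)^2\ge0$. Hence
\[
Q^3=\big(\phi(T)-\phi(0)\big)^3\le4\big(\phi(T)^3-\phi(0)^3\big)=12\int_0^T\phi^2\phi'\le96\,\beta\,E^2I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The function $u_2$ solves \eqref{scalar} with $f=-Cu_1$. By $(A2)$ we have $\int_0^T|f|^2\le\beta Q$ and $\alpha\int_0^T|\Pi u_1|^2\le Q$. So Lemma~\ref{uniform}, with $z=u_1$ and $p=u_2$, gives
\begin{equation}\label{two}
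TE\le\kappa Q,\qquad I\le\eta_0N+\alpha_0\beta Q.
\end{equation}
Insert the first inequality in \eqref{key} and divide by $Q^2$. We obtain
\begin{equation}\label{QI}
Q\le\frac{96\beta\kappa^2}{T^2}\,I,
\end{equation}
which is also true if $Q=0$. The second inequality of \eqref{two} now gives $I\le\eta_0N+(T_\ast/T)^2I$, that is,
\[
I\le k(T)\,N.
\]
The bound on $Q$ follows from \eqref{QI}, and the bound on $E$ from $TE\le\kappa Q$. Finally, take $t=0$ in \eqref{energy}, integrate over $s\in[0,T]$ and use \eqref{QI}:
\[
T\,e_1(U_2)(0)\le2I+\tfrac12\beta T^2Q\le(2+48\beta^2\kappa^2)\,I.
\]
This proves \eqref{obs1} and \eqref{obs2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}]
We argue as in~\cite{A14}. Taking $u_1=0$ in \eqref{OBS} gives $(A5)$. Given a free solution $w$ with data in $H_1\times H$, take instead $u_1=w'$ and $U_2(0)=0$. Then \eqref{OBS} and $(A4)$ give
\[
e_1(W)(0)=e_0(U_1)(0)\le KN\le KK_T\int_0^T|Cw'|^2.\qedhere
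\]
\end{proof}

\begin{Remark}[The observation time]
In our notation, the counterpart of \eqref{QI} in~\cite[Lemma~2.16]{A14} is
\[
Q\le\frac{c_3\kappa}{T}\,e_1(U_2)(0)+\frac{c_4\beta\kappa^2}{T^2}\,I.
\]
The numerical constants are not displayed there; the computation gives $c_3=32$ and $c_4=128$. The resulting threshold is $\max(T_0,T_1,T_2)$, where $T_1=\sqrt{2c_4\alpha_0}\,\beta\kappa=16\sqrt{\alpha_0}\,\beta\kappa$, and where $T_2$ serves to absorb the term $e_1(U_2)(0)$. That term is absent from \eqref{QI}, and $T_\ast<T_1$. So Theorem~\ref{main} covers all the times covered in~\cite{A14}.
\end{Remark}

\begin{Remark}[The powers of $T$]
None of the four powers in Theorem~\ref{main} can be improved. Indeed, apply $(A4)$ and \eqref{energy} on intervals of length $1$, and sum as in the proof of Lemma~\ref{uniform}. For $T\ge1$ this gives $N\le K(I+Q)$, with $K$ independent of $T$. If $u_1=0$, then $N\le KI=KT\,e_1(U_2)(0)$. If $U_2(0)=0$, then $I\le\frac12\beta T^2Q$ by \eqref{energy}, so that $N\le K'T^2Q\le2\beta K'T^3E$ with $K'=K(1+\beta/2)$.
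\end{Remark}

\subsection{Controllability by a single control}

Given $\xi\in L^2(0,T;H)$, consider the system
\begin{equation}\label{ctrl}
\begin{cases}
y_1''+Ay_1+C^\ast y_2=0,\\
y_2''+Ay_2=Bv+\xi,
\end{cases}
\end{equation}
with state $Y=(Y_1,Y_2)$, in one of the following two situations:
\begin{itemize}
\item[(i)] $B\in\mathcal L(G,H)$, \ $\Bs W=B^\ast w'$, \ and $\mathcal Y=(H_2\times H_1)\times(H_1\times H)$;
\item[(ii)] $B\in\mathcal L(G,H_{-2})$, \ $\Bs W=B^\ast w$, \ and $\mathcal Y=(H_1\times H)\times(H\times H_{-1})$.
\end{itemize}
In case (ii) the solution is defined by transposition~\cite{L88}, which is possible by $(A4)$.

\begin{Theorem}\label{control}
Assume $(A1)$--$(A5)$ and let $T>\max(T_0,T_\ast)$. In both cases, for all $Y(0)\in\mathcal Y$ and $\xi\in L^2(0,T;H)$, there is $v\in L^2(0,T;G)$ such that the solution of \eqref{ctrl} satisfies $Y(T)=0$.
\end{Theorem}

\begin{proof}
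We use the Hilbert Uniqueness Method~\cite{L88}. For a regular solution $U$ of \eqref{sys}, put $w_i=u_i'$ in case (i) and $w_i=u_i$ in case (ii). Then $(w_1,w_2)$ solves \eqref{sys}, and $B^\ast w_2=\Bs U_2$. Let $\sigma=\sum_{i=1}^2\big(\ip{y_i'}{w_i}-\ip{y_i}{w_i'}\big)$. Integration by parts in case (i), and the definition by transposition in case (ii), give
\[
\sigma(T)=L(U)+\int_0^T\ip{v}{\Bs U_2}_G,\qquad\text{where}\quad L(U)=\sigma(0)+\int_0^T\ip{\xi}{w_2}.
\]
The form $L$ is continuous for the norm of $U(0)$ in $X$. This is immediate in case (ii). In case (i) it follows from
\[
\sigma=\sum_{i=1}^2\big(\ip{y_i'}{u_i'}+\ip{Ay_i}{u_i}\big)+\ip{y_2}{Cu_1}.
\]
By \eqref{adm} and \eqref{obs1}, $N^{1/2}$ is an equivalent Hilbert norm on $X$. The Riesz theorem therefore provides a solution $\widetilde U$ of \eqref{sys} such that $v=\Bs\widetilde U_2$ satisfies $\int_0^T\ip{v}{\Bs U_2}_G=-L(U)$ for all regular $U$. With this control, $\sigma(T)=0$ for all regular $U$. The values $(W_1,W_2)(T)$ fill $(H_2\times H_1)^2$ in case (ii). They fill $(H_1\times H)^2$ in case (i), because $A$ maps $H_2$ onto $H$. Hence $Y(T)=0$.
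\end{proof}

\section{Main applications to the wave equation}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set. We assume that its boundary $\Gamma$ is smooth and has no contact of infinite order with its tangents.

\begin{Definition}
An open subset of $\Omega$ satisfies the Geometric Control Condition $(GCC)$ if, for some $\ell>0$, it is met by every generalized geodesic of length $\ell$. For an open subset of $\Gamma$, the meeting is required to occur at a non-diffractive point.
\end{Definition}

Let $c\in L^\infty(\Omega)$ be nonnegative, and bounded below by a positive constant on an open set $O\subset\Omega$. We consider two ways of acting on the wave equation in $(0,T)\times\Omega$.
\begin{itemize}
\item \emph{Interior case.} The function $b\in L^\infty(\Omega)$ is bounded below by a positive constant on an open set $\omega\subset\Omega$. The equation is $y_{tt}-\Delta y=\xi+bv$, with $y=0$ on $\Gamma$ and data in $H^1_0(\Omega)\times L^2(\Omega)$. We put $G=L^2(\Omega)$ and $\Bs W=bw_t$.
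\item \emph{Boundary case.} The function $b\in L^\infty(\Gamma)$ is bounded below by a positive constant on an open set $\omega\subset\Gamma$. The equation is $y_{tt}-\Delta y=\xi$, with $y=bv$ on $\Gamma$ and data in $L^2(\Omega)\times H^{-1}(\Omega)$. We put $G=L^2(\Gamma)$ and $\Bs W=-b\,\partial_\nu w$.
\end{itemize}
A control $v$ \emph{insensitizes} the functional $\Phi=\frac12\int_0^T\!\int_\Omega c\,y^2$ if, with $v$ and $\xi$ held fixed, the derivative of $\Phi$ with respect to the initial data vanishes at the given data.

\begin{Theorem}\label{wave}
In either case, assume that $O$ and $\omega$ satisfy $(GCC)$. There is $T^\ast>0$ such that the following statements hold for all $T>T^\ast$.
\begin{itemize}
\item[(a)] The estimates \eqref{obs1} and \eqref{obs2} hold for the system
\[
u_{1,tt}-\Delta u_1=0,\qquad u_{2,tt}-\Delta u_2+cu_1=0,\qquad u_1=u_2=0\ \text{ on }\Gamma.
\]
\item[(b)] For all initial data as above and all $\xi\in L^2((0,T)\times\Omega)$, there is $v\in L^2(0,T;G)$ that insensitizes $\Phi$ and gives $y(T)=y_t(T)=0$.
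\end{itemize}
\end{Theorem}

The sets $O$ and $\omega$ need not meet. For $c\in W^{1,\infty}(\Omega)$ and continuous $b$, these statements are in~\cite[Section~3]{A14}. Since we have not used the condition $C^\ast\in\mathcal L(H_1)$, the indicator function of $O$ is also an allowed choice of $c$.

\section{Proofs of the applications}

We use two classical results on the scalar Dirichlet wave equation. The first is the theorem of Bardos, Lebeau and Rauch~\cite{BLR92}. If an open set $\omega\subset\Omega$, respectively $\omega\subset\Gamma$, satisfies $(GCC)$, then for large $T$ all free solutions of finite energy satisfy
\begin{equation}\label{blr}
e_1(W)(0)\le K\int_0^T\!\!\int_\omega|w_t|^2,\qquad\text{respectively}\qquad e_1(W)(0)\le K\int_0^T\!\!\int_\omega|\partial_\nu w|^2.
\end{equation}
The second is hidden regularity~\cite{L88}: the inequality in $(A4)$ holds for the operator $P\mapsto\partial_\nu p$, with $G=L^2(\Gamma)$.

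\begin{proof}[Proof of Theorem~\ref{wave}]
Take $H=L^2(\Omega)$ and $A=-\Delta$ with Dirichlet conditions. Let $C$ and $\Pi$ be the multiplications by $c$ and by the indicator function of $O$. Then $(A1)$ holds, and $(A2)$ holds with $\beta=\|c\|_\infty$ and $\alpha=\operatorname{ess\,inf}_Oc$. Hypotheses $(A3)$ and $(A5)$ follow from \eqref{blr} for $O$ and for $\omega$. Hypothesis $(A4)$ follows from \eqref{energy} in the interior case, and from hidden regularity in the boundary case. So Theorem~\ref{main} gives (a), with $T^\ast=\max(T_0,T_\ast)$.

For (b), apply Theorem~\ref{control} with $Y_1(0)=0$ and with $Y_2(0)$ equal to the given data. The interior case is case (i), and the boundary case is case (ii). Then $y=y_2$ is driven to rest, and $Y_1(T)=0$. Let $z$ be the free solution with data $(z^0,z^1)\in L^2(\Omega)\times H^{-1}(\Omega)$. By the first equation of \eqref{ctrl}, the derivative of $\Phi$ in the direction $(z^0,z^1)$ is
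\[
\int_0^T\!\!\int_\Omega c\,y_2z=-\Big[\ip{y_1'}{z}-\ip{y_1}{z'}\Big]_0^T=0.\qedhere
\]
\end{proof}

\section{Conclusion and perspectives}

The observability of \eqref{sys} under $(A1)$--$(A5)$ comes down to the two scalar estimates \eqref{two} and the inequality \eqref{key}. The latter expresses resonance. The forcing $Cu_1$ makes the amplitude of $u_2$ grow linearly in time, so its integrated energy is at least of order $T^3E$. The error that the forcing causes in the scalar observability estimate is only of order $TE$.

Like the proof in~\cite{A14}, ours does not identify the minimal observation time, which is known on compact manifolds without boundary~\cite{DLL14}. The formula for $\phi'$ also requires the same operator $A$ in both equations. It would be interesting to know whether an analogue of \eqref{key} can shorten the induction used in~\cite{A13} for cascades of more than two equations.

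\begin{thebibliography}{99}

\bibitem{A03} {\sc F. Alabau-Boussouira,} {\em A two-level energy method for indirect boundary observability and controllability of weakly coupled hyperbolic systems}. SIAM J. Control Optim. 42, 871--906 (2003).

\bibitem{A13} {\sc F. Alabau-Boussouira,} {\em A hierarchic multi-level energy method for the control of bi-diagonal and mixed $n$-coupled cascade systems of PDE's by a reduced number of controls}. Adv. Differential Equations 18, 1005--1072 (2013). arXiv:1401.7066.

\bibitem{A14} {\sc F. Alabau-Boussouira,} {\em Insensitizing exact controls for the scalar wave equation and exact controllability of $2$-coupled cascade systems of PDE's by a single control}. Math. Control Signals Systems 26, 1--46 (2014). Statement numbers refer to arXiv:1401.7323.

\bibitem{AL13} {\sc F. Alabau-Boussouira and M. L\'eautaud,} {\em Indirect controllability of locally coupled wave-type systems and applications}. J. Math. Pures Appl. 99, 544--576 (2013).

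\bibitem{BLR92} {\sc C. Bardos, G. Lebeau and J. Rauch,} {\em Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}. SIAM J. Control Optim. 30, 1024--1065 (1992).

\bibitem{CLW20} {\sc Y. Cui, C. Laurent and Z. Wang,} {\em On the observability inequality of coupled wave equations: the case without boundary}. ESAIM Control Optim. Calc. Var. 26, article 14 (2020).

\bibitem{D06} {\sc R. D\'ager,} {\em Insensitizing controls for the 1-D wave equation}. SIAM J. Control Optim. 45, 1758--1768 (2006).

\bibitem{DLL14} {\sc B. Dehman, J. Le Rousseau and M. L\'eautaud,} {\em Controllability of two coupled wave equations on a compact manifold}. Arch. Ration. Mech. Anal. 211, 113--187 (2014).

\bibitem{L88} {\sc J.-L. Lions,} {\em Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Vol.~1. Masson, Paris (1988).

\bibitem{L89} {\sc J.-L. Lions,} {\em Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes}. Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones (CEDYA), Universidad de M\'alaga, 43--54 (1989).

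\bibitem{RT11} {\sc L. Rosier and L. de Teresa,} {\em Exact controllability of a cascade system of conservative equations}. C. R. Acad. Sci. Paris, Ser. I 349, 291--296 (2011).

\bibitem{T08} {\sc L. Tebou,} {\em Locally distributed desensitizing controls for the wave equation}. C. R. Acad. Sci. Paris, Ser. I 346, 407--412 (2008).

\end{thebibliography}
\end{document}
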